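\documentclass[11pt,leqno]{amsart}
\usepackage{amsmath,amssymb,natbib}
\usepackage[margin=1.3in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Corr}{\operatorname{Corr}}
\newcommand{\Er}{\operatorname{Er}}
\newcommand{\cx}{\ge_{\mathrm{cx}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\tE}{\tilde{E}}

\title[The price of negative dependence]{The price of negative dependence in joint discrete and continuous phase-type distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In this paper we determine how much negative dependence is possible between the absorption time of a Markov jump process with $p$ transient states and its number of visits to $k$ of these states. We show that any negative dependence costs exactly one phase: the absorption time must then dominate the Erlang distribution of order $p-1$ in convex order. We also find the sharp trade-off between a negative correlation and the variability of either marginal. For $k\ge2$ and $p\ge3$, the attainable correlations are exactly those strictly between $-\sqrt{1-1/(p-\lfloor k/2\rfloor)}$ and $1$. The proofs rest on loop erasure, which also gives the minimal correlation in Kulkarni's bivariate phase-type class of every order. Finally, we evaluate the bounds for an insurance portfolio.
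\end{abstract}

\maketitle

\section{Introduction}

A count and a positive amount are often recorded together, as with the number and the mean size of the claims on an insurance policy. \citet{BG} proposed to generate both from one Markov jump process with $p$ transient states. The amount $Y$ is the time until absorption, and the count $N$ is the number of visits to a set $E^+$ of $k$ states. They proved that the resulting class is dense, so that every form of dependence can be approximated as $p$ grows.

For fixed $p$ the situation is less clear, because each counted visit also adds to $Y$. Bladt and Gardner set aside the option of counting all states, on the ground that it builds in positive dependence. When they fitted four phases to negatively correlated data, they observed that one phase served only the count, leaving three for the amount. This suggests a question. Is the loss of a phase an accident of that fit, or is it forced, and how negative can the dependence be for given $p$ and $k$?

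For a single phase-type variable, the limits imposed by the order are classical. \citet{AS} proved that the squared coefficient of variation is at least $1/p$, and \citet{OC} strengthened this to domination of the Erlang distribution of order $p$ in convex order. \citet{BP} recently solved the variance problem for matrix-exponential distributions with real poles. The closest work on dependence concerns two exponential marginals. \citet{HZV} showed that the constructions of \citet{BN} have extremal correlation for their order, and \citet{Bu} studied further representations of this kind. We are not aware of earlier sharp bounds for the pair $(Y,N)$, or for the class MPH$^*$ of \citet{Ku} with unrestricted marginals.

We show that the loss of a phase is forced. If $Y$ is negatively correlated with even one nondecreasing function of $N$, then O'Cinneide's theorem holds with $p-1$ in place of $p$, and this is best possible. If $\rho<0$ is that correlation and $v$ is the squared coefficient of variation of $Y$, we obtain the sharp inequality
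\[
\frac{1}{(p-1)v}+\frac{p-1}{p-2}\,\rho^2\le1,
\]
together with a companion bound in terms of the variability of the count. We then find the exact range of $\Corr(Y,N)$ for given $p$ and $k$. Counting all states turns out to allow correlations arbitrarily close to $-1$ as $p$ grows, while counting a single state rules out negative dependence at every order. All results hold for arbitrary sub-intensity matrices, with cycles allowed.

Our tool is the known description of the loops erased from a Markov chain as a Poisson collection of loops; see \citet[Chapter 9]{LL} and \citet{LJ}. We use it to show that the loops can only contribute positive dependence. All negative dependence must then come from the set of states on the loop-erased path, and the problem becomes one about random subsets.

The paper is organized as follows. Section \ref{sec:pre} recalls the model and sets up the loop decomposition. Section \ref{sec:main} contains the bounds and the examples showing that they are sharp. Section \ref{sec:app} evaluates them for the insurance data of \citet{BG}, and Section \ref{sec:con} closes with open questions.

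\section{Preliminaries on phase-type distributions and loops}\label{sec:pre}

This section fixes the notation and collects the facts used later. We write $\cE,\cE_1,\cE_2,\ldots$ for independent exponential variables with mean one, $\Gamma_r=\cE_1+\cdots+\cE_r$, and $\Delta(\mathbf w)$ for the diagonal matrix with diagonal $\mathbf w$.

\subsection{The joint distribution}
Let $\tE=\{1,\ldots,p\}$ be the transient states of a Markov jump process with initial distribution $\boldsymbol\alpha$, nonsingular sub-intensity matrix $\mathbf T=\{t_{ij}\}$ and exit rates $t_i$. The mean sojourn time in state $i$ is $m_i=-1/t_{ii}$. The embedded chain has exit probabilities $q_i=m_it_i$ and sub-transition matrix $\mathbf Q=\{q_{ij}\}$, where $q_{ij}=m_it_{ij}$ for $i\ne j$ and $q_{ii}=0$. The spectral radius of $\mathbf Q$ is less than one.

Fix a set $E^+\subseteq\tE$ of $k\ge1$ \emph{counted} states. Let $Y$ be the absorption time and $N$ the number of visits to $E^+$, including the initial one. As in \citet{BG}, we assume that $\boldsymbol\alpha$ is concentrated on $E^+$, so that $N\ge1$.

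\subsection{Convex order}
We write $X\cx X'$ if $\E f(X)\ge\E f(X')$ for all convex $f$ for which the expectations exist. It suffices to check continuously differentiable $f$ with bounded derivative. The order is preserved by independent sums and by mixtures \citep{SS}. Let $\Er_r(x)=x\Gamma_r/r$ be an Erlang variable of order $r$ and mean $x$. For $x_i\ge0$, and for $X\ge0$ independent of $\Gamma_r$, conditioning on $\Gamma_r$ and Jensen's inequality give
\begin{equation}\label{eq:cx}
\sum_{i=1}^r x_i\cE_i\cx\Er_r\Big(\sum_{i=1}^r x_i\Big),\qquad X\Gamma_r/r\cx\Er_r(\E X).
\end{equation}

\subsection{Loop erasure}
A \emph{loop} is a sequence $\ell=(i_1,\ldots,i_r)$ of transient states with weight $q(\ell)=q_{i_1i_2}\cdots q_{i_ri_1}>0$. Since $q_{ii}=0$, every loop contains at least two different states. Independently for each loop, take a Poisson number of copies with mean $q(\ell)/r$. These means sum to $-\log\det(\mathbf I-\mathbf Q)<\infty$. The \emph{duration} of a copy is a sum of fresh independent exponential sojourn times with means $m_{i_1},\ldots,m_{i_r}$. Its \emph{count} is the number of its entries that lie in $E^+$. Finally, let $S_1,\ldots,S_p$ be further independent exponential variables with means $m_1,\ldots,m_p$.

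For $A\subseteq\tE$, let $K_A$ be the total count of the copies that meet $A$, and put
\[
Y_A=\sum_{i\in A}S_i+(\text{total duration of the copies that meet }A),\qquad N_A=|A\cap E^+|+K_A.
\]
We write $\mu(A)=\E Y_A$ and $V(A)=\Var(Y_A)$. A \emph{random set} always means a random subset of $\tE$ that is independent of all these variables.

For $\theta\ge0$ and $0<z\le1$, let $z_i=z$ if $i\in E^+$ and $z_i=1$ otherwise. Put $w_i=z_i/(1+m_i\theta)$ and $\mathbf M=\Delta(\mathbf w)\mathbf Q$. Let $D_C$ be the principal minor of $\mathbf I-\mathbf M$ on $C\subseteq\tE$, with $D_\emptyset=1$. The expansion $-\log\det(\mathbf I-\mathbf M)=\sum_r\operatorname{tr}(\mathbf M^r)/r$ and the compound Poisson formula give
\begin{equation}\label{eq:transform}
\E\big(e^{-\theta Y_A}z^{N_A}\big)=\frac{R_A(\theta,z)}{R_A(0,1)}\prod_{i\in A}w_i,\qquad R_A=\frac{D_{\tE\setminus A}}{D_{\tE}}.
\end{equation}

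The next lemma is a form of the known loop decomposition. We include the short proof.

\begin{lemma}\label{lem:mix}
There is a random set $\cA$, which always meets $E^+$, such that $(Y,N)$ has the same distribution as $(Y_\cA,N_\cA)$.
\end{lemma}

\begin{proof}
The transform $\E(e^{-\theta Y}z^N)$ is the sum of $\alpha_{i_0}w_{i_0}q_{i_0i_1}w_{i_1}\cdots w_{i_r}q_{i_r}$ over all paths $(i_0,\ldots,i_r)$ to absorption. We group the paths by their chronological loop erasure $(j_1,\ldots,j_a)$, a sequence of distinct states with $j_1=i_0$ and $j_a=i_r$. Put $C_l=\tE\setminus\{j_1,\ldots,j_{l-1}\}$. A path with this erasure splits uniquely into possibly trivial closed walks from $j_l$ inside $C_l$, joined by the steps from $j_l$ to $j_{l+1}$. By Cramer's rule, the closed walks from $j_l$ inside $C_l$ have total $\mathbf M$-weight $D_{C_{l+1}}/D_{C_l}$. These ratios telescope, so the group contributes
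\[
\alpha_{j_1}q_{j_1j_2}\cdots q_{j_{a-1}j_a}q_{j_a}\,R_A(\theta,z)\prod_{i\in A}w_i,\qquad A=\{j_1,\ldots,j_a\}.
\]
This is a nonnegative multiple of \eqref{eq:transform}, and it vanishes unless $j_1\in E^+$. Setting $(\theta,z)=(0,1)$ shows that the multiples sum to one.
\end{proof}

\begin{lemma}\label{lem:prop}
Let $A,B\subseteq\tE$.
\begin{enumerate}
\item[(i)] The variables $Y_A$, $K_A$ and $N_A$ are nondecreasing in $A$. The increment $(Y_{A\cup B}-Y_B,\,K_{A\cup B}-K_B)$ is independent of $(Y_B,K_B)$. It is the pair $(Y_{A\setminus B},K_{A\setminus B})$ built from the restriction of $\mathbf T$ to $\tE\setminus B$. The means and variances of its components are at most those of $Y_A$ and $K_A$, respectively.
\item[(ii)] If $A=\tE\setminus\{i\}$, then $K_{\tE}=K_A$ and $Y_{\tE}=Y_A+S_i$.
\item[(iii)] If $g$ is nondecreasing and $\E g(N_A)^2<\infty$, then $\Cov(Y_A,g(N_A))\ge0$.
\item[(iv)] Add the elements of $A$ one at a time in any order, and let $d_1,\ldots,d_{|A|}$ be the successive increments of $\mu$. Then $Y_A\cx\sum_l d_l\cE_l$. The same holds for $K_A$ and the increments of its mean.
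\end{enumerate}
\end{lemma}

\begin{proof}
The increment in (i) consists of the $S_i$ with $i\in A\setminus B$ and of the loops that meet $A$ and avoid $B$. These terms are not used for $B$, and they form a subfamily of the independent nonnegative terms used for $A$. This proves (i). Part (ii) holds because every loop contains two different states.

For (iii), condition on the numbers of copies of all loops. The conditional mean of $Y_A$ is an affine function of these independent numbers with nonnegative coefficients. The variable $g(N_A)$ is nondecreasing in each of the numbers, and hence has nonnegative covariance with each.

By (i), it is enough to prove (iv) for $A=\{i\}$. Let $\beta<1$ be the probability of returning to $i$. Let $\psi(\theta,z)$ be the joint transform of the time and the count accumulated strictly between two successive visits to $i$, given that a return occurs. Then $R_{\{i\}}=((\mathbf I-\mathbf M)^{-1})_{ii}=1/(1-\beta w_i\psi)$, and \eqref{eq:transform} gives
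\begin{equation}\label{eq:one}
\E\big(e^{-\theta Y_{\{i\}}}z^{K_{\{i\}}}\big)=\Big(1+\frac{m_i\theta+\beta(1-z_i\psi)}{1-\beta}\Big)^{-1}.
\end{equation}
This is the transform of a bivariate compound Poisson process with drift, stopped at an independent time $\cE$. The conditional mean of each component given $\cE$ is a multiple of $\cE$, so Jensen's inequality proves the claim.
\end{proof}

Part (iv) and \eqref{eq:cx} show that, for every positive integer $r\ge|A|$,
\begin{equation}\label{eq:basic}
Y_A\cx\Er_r(\mu(A)),\qquad V(A)\ge\sum_l d_l^2\ge\frac{\mu(A)^2}{r},\qquad \Var(K_A)\ge\frac{(\E K_A)^2}{r}.
\end{equation}
By part (i), the same bounds apply to increments.

\begin{remark}\rm
Taking $r=p$ and mixing over $\cA$ gives $Y\cx\Er_p(\E Y)$, which is the theorem of \citet{OC}.
\end{remark}

\section{Sharp bounds under negative dependence}\label{sec:main}

Throughout this section we take $(Y,N)=(Y_\cA,N_\cA)$ and let $\cF$ be the family of sets that $\cA$ takes with positive probability. The letter $g$ denotes a nondecreasing function with $\E g(N)^2<\infty$. The condition that $\Cov(Y,g(N))<0$ for some $g$ is a very weak form of negative dependence. It holds as soon as $\E(Y\mid N>r)<\E Y$ for a single $r$.

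For $A\in\cF$, put $h(A)=\E g(N_A)$. Conditioning on $\cA$ and using Lemma \ref{lem:prop}(iii), we get
\begin{equation}\label{eq:between}
\Cov\big(\mu(\cA),h(\cA)\big)\le\Cov(Y,g(N)),\qquad \Var h(\cA)\le\Var g(N).
\end{equation}
We also need the following observation about sets $A,B\in\cF$:
\begin{equation}\label{eq:obs}
\text{if }h(B)>h(A),\text{ then }A\ne\tE;\quad\text{if moreover }|A|=p-1,\text{ then }B\supseteq E^+.
\end{equation}
The first claim is monotonicity. In the second case $K_B\le K_{\tE}=K_A$, so that $|B\cap E^+|>|A\cap E^+|\ge k-1$.

\subsection{The loss of one phase}
The key step is to show that a phase is lost whenever the mean falls short of its largest possible value, $\mu(\tE)$, by at least one mean sojourn time.

\begin{lemma}\label{lem:phase}
Let $p\ge2$, let $\mathcal B$ be any random set, and put $\xi=\E\mu(\mathcal B)$. If $\xi\le\mu(\tE\setminus\{j\})$ for some state $j$, then $Y_{\mathcal B}\cx\Er_{p-1}(\xi)$.
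\end{lemma}

\begin{proof}
Put $n=p-1$. The distributions of $\mathcal B$ with the given value of $\xi$ form a polytope whose vertices have at most two atoms. We may therefore assume that $\mathcal B$ takes at most two values. If neither is $\tE$, the claim follows from \eqref{eq:basic} and \eqref{eq:cx}. Otherwise, since $\mu(\tE)>\xi$, the values are $\tE$ and a set $A$ with $\mu(A)<\xi$.

Suppose first that $|A|\le n-1$, and rescale time so that $\xi=n$. Let $f$ be convex with a bounded continuous derivative, and put $f_0=\E f(\Gamma_n)$ and $\lambda=\E f'(\Gamma_n)$. It suffices to show that
\begin{equation}\label{eq:tangent}
\E f(Y_B)\ge f_0+\lambda(\mu(B)-n)\qquad\text{for }B=\tE\text{ and }B=A,
\end{equation}
because averaging over $\mathcal B$ then gives $\E f(Y_{\mathcal B})\ge f_0$.

Let $b=\mu(\tE\setminus\{j\})\ge n$. By Lemma \ref{lem:prop}(ii) and \eqref{eq:basic}, we have $Y_{\tE}\cx(b/n)\Gamma_n+S_j$. Since $f'$ is nondecreasing, $\E(\Gamma_nf'(\Gamma_n))\ge n\lambda$. The tangent to $f$ at $\Gamma_n$ thus gives
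\[
\E f(Y_{\tE})\ge f_0+(b/n-1)\E(\Gamma_nf'(\Gamma_n))+m_j\lambda\ge f_0+\lambda(b+m_j-n),
\]
which is \eqref{eq:tangent} for $\tE$. For $A$ we use the identities
\[
\E f(\Gamma_{n-1})=f_0-\lambda,\qquad \E(\Gamma_{n-1}f'(\Gamma_{n-1}))=(n-1)\lambda,
\]
which follow from integration by parts and from the form of the Erlang density, respectively. If $n=1$, then $A$ is empty and the first identity is \eqref{eq:tangent}. If $n\ge2$, then $Y_A\cx\mu(A)\Gamma_{n-1}/(n-1)$, and the tangent at $\Gamma_{n-1}$ gives
\[
\E f(Y_A)\ge f_0-\lambda+\Big(\frac{\mu(A)}{n-1}-1\Big)(n-1)\lambda=f_0+\lambda(\mu(A)-n).
\]

It remains to treat $A=\tE\setminus\{i\}$. Put $u=\mu(\tE)-\xi=m_i\mathbb P(\mathcal B=A)$. The inequalities $\mu(A)<\xi\le\mu(\tE\setminus\{j\})$ say that $m_j\le u<m_i$, and in particular $i\ne j$. Let $B=\tE\setminus\{i,j\}$ and $\beta=q_{ij}q_{ji}<1$. The increment $Y_{\mathcal B}-Y_B$ is independent of $Y_B$. Applying \eqref{eq:transform} to the restriction of $\mathbf T$ to $\{i,j\}$, we find that its Laplace transform is
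\[
\frac{(1-\beta)(1+u\theta)}{(1+m_i\theta)(1+m_j\theta)-\beta}.
\]
The denominator is positive at zero and nonpositive at $-1/m_i$ and $-1/m_j$. It therefore equals $(1-\beta)(1+b_1\theta)(1+b_2\theta)$ with $0<b_1\le m_j<m_i\le b_2$. As $u\in[b_1,b_2]$, the transform is a convex combination of $1/(1+b_1\theta)$ and $1/(1+b_2\theta)$. The increment is thus a mixture of exponential variables, and it dominates a single exponential variable in convex order. Since $|B|=n-1$, Lemma \ref{lem:prop}(iv) shows that $Y_{\mathcal B}$ dominates a sum of $n$ independent exponential variables. Now apply \eqref{eq:cx}.
\end{proof}

\begin{theorem}\label{thm:phase}
If $\Cov(Y,g(N))<0$ for some nondecreasing $g$, then $k\ge2$, $p\ge3$, and
\[
Y\cx\Er_{p-1}(\E Y).
\]
\end{theorem}

\begin{proof}
By \eqref{eq:between}, the covariance of $\mu(\cA)$ and $h(\cA)$ is negative. Hence there are $A,B\in\cF$ with $h(B)>h(A)$ and $\mu(B)<\mu(A)$. If $k=1$, every set in $\cF$ contains the counted state and so meets every loop of positive count. Then $h$ is constant, a contradiction. If $p=k=2$, then \eqref{eq:obs} forces $B=\tE$, which contradicts $\mu(B)<\mu(A)$. Thus $k\ge2$ and $p\ge3$.

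Let $h^*=\max_{\cF}h$. The same covariance equals $\E[(\mu(\cA)-\E Y)(h(\cA)-h^*)]$, so some $A\in\cF$ has $\mu(A)>\E Y$ and $h(A)<h^*$. By \eqref{eq:obs}, this set omits a state $j$. Therefore $\E Y<\mu(\tE\setminus\{j\})$, and Lemma \ref{lem:phase} applies.
\end{proof}

The following family shows that no more than one phase need be lost.

\begin{example}\label{ex}\rm
Let $n=p-1\ge2$ and $E^+=\{1,2\}$. The process starts in state $1$, where $m_1=a$. With probability $\omega$ it then visits state $2$, where $m_2=\varepsilon$, and is absorbed. With probability $\pi$ it instead runs through $3,\ldots,p$, each with mean sojourn time $1/\pi$, and is absorbed. With the remaining probability it is absorbed directly from state $1$. Then $\Var(N)=\omega(1-\omega)$, and the moments of $(Y,N)$ are polynomials in $\varepsilon$. At $\varepsilon=0$, writing $u=(1-\pi)/\pi$, we have
\begin{equation}\label{eq:ex}
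\begin{gathered}
\E Y=a+n-1,\qquad \Var(Y)=a^2+(n-1)(1+nu),\\
\Cov(Y,N)=-\omega(n-1).
\end{gathered}
\end{equation}
The covariance is negative for small $\varepsilon>0$. If $a=1$, $\varepsilon\to0$ and $\pi\to1$, then $Y$ converges to $\Er_{p-1}(p-1)$ in distribution and in all moments. The bound of Theorem \ref{thm:phase} is therefore best possible.
\end{example}

\subsection{Correlation and variability}
Stronger negative dependence requires more variability in $Y$ and less in the count. We measure the two by
\[
v=\frac{\Var(Y)}{(\E Y)^2},\qquad \tau=\frac{\Var g(N)}{(\E g(N)-g(1))^2}.
\]
When $g$ is the identity, $\tau$ is the squared coefficient of variation of $N-1$.

\begin{theorem}\label{thm:trade}
Let $g$ be nondecreasing and suppose that $\rho=\Corr(Y,g(N))<0$. Then
\begin{equation}\label{eq:ellipse}
\frac{1}{(p-1)v}+\frac{p-1}{p-2}\,\rho^2\le1
\end{equation}
and
\begin{equation}\label{eq:tau}
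\rho^2\le\frac{p-2}{p-1+\tau}.
\end{equation}
For every $p\ge3$, both bounds are sharp already for $k=2$, $N\in\{1,2\}$ and $g$ the identity. More precisely, every pair $v>0$, $\rho<0$ satisfying \eqref{eq:ellipse} strictly is attained, and the bound \eqref{eq:tau} is approached for every $\tau>0$.
\end{theorem}

\begin{proof}
By Theorem \ref{thm:phase}, we have $k\ge2$ and $n=p-1\ge2$. Put $\delta^2=\rho^2\Var(Y)$.

\emph{Step 1: isotonic regression.} Let $\Xi$ be the least squares projection of $\mu(\cA)$ onto the convex cone of nonincreasing functions of $h(\cA)$. Each of the finitely many values of $\Xi$ can be moved slightly in either direction without leaving the cone, so $\E(Y\mid\Xi)=\E(\mu(\cA)\mid\Xi)=\Xi$. Since $-h(\cA)$ lies in the cone, we also have $\E[(\mu(\cA)-\Xi)h(\cA)]\ge0$. Together with \eqref{eq:between}, this gives
\[
-\Cov(\Xi,h(\cA))\ge\delta\sqrt{\Var g(N)}.
\]
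Let $\xi_0<\cdots<\xi_L$ be the values of $\Xi$. We bound the left side in two ways. By the Cauchy--Schwarz inequality and \eqref{eq:between}, it is at most $\sqrt{\Var(\Xi)\Var g(N)}$. Since $\Xi\ge\xi_0$ and $h(\cA)\ge g(1)$, it is also at most $(\E Y-\xi_0)(\E g(N)-g(1))$. Hence
\begin{equation}\label{eq:xi}
\Var(\Xi)\ge\delta^2,\qquad(\E Y-\xi_0)^2\ge\tau\delta^2,
\end{equation}
and in particular $L\ge1$.

Let $\cF_l$ consist of the sets in $\cF$ on which $\Xi=\xi_l$. If $l<l'$, $B\in\cF_l$ and $A\in\cF_{l'}$, then $h(B)>h(A)$. By \eqref{eq:obs}, all sets in $\cF_1,\ldots,\cF_L$ are proper subsets of $\tE$. Fix a state $j$ with the smallest $m_j$. By Lemma \ref{lem:prop}(ii), the set $\tE\setminus\{j\}$ maximizes $\mu$ among proper subsets, so
\begin{equation}\label{eq:levels}
\xi_l\le\xi_L\le\mu(\tE\setminus\{j\})\qquad\text{for all }l.
\end{equation}

\emph{Step 2: a common bound for the conditional variances.} Put $W_l=\Var(Y\mid\Xi=\xi_l)$, and define the jointly convex function
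\[
\phi(s,x)=s^2+\frac{(x-s)^2}{n-1}=\frac{x^2}{n}+\frac{n}{n-1}\Big(s-\frac xn\Big)^2.
\]
We claim that there is one number $s\le\xi_0$ such that $W_l\ge\phi(s,\xi_l)$ for every $l$.

By \eqref{eq:levels} and Lemma \ref{lem:phase}, we have $W_l\ge\xi_l^2/n$. The set $I_l=\{s\in\mathbb R:\phi(s,\xi_l)\le W_l\}$ is therefore a nonempty compact interval with centre $\xi_l/n$. The centres increase with $l$, and $\min I_0\le\xi_0$. So $s=\max_l\min I_l$ has the claimed properties, provided that
\begin{equation}\label{eq:helly}
\min I_{l'}\le\max I_l\quad\text{and}\quad\min I_{l'}\le\xi_0\qquad\text{whenever }l<l'.
\end{equation}

If all sets in $\cF_{l'}$ have at most $n-1$ elements, then \eqref{eq:basic} gives $W_{l'}\ge\xi_{l'}^2/(n-1)=\phi(0,\xi_{l'})$. In that case $0\in I_{l'}$, and \eqref{eq:helly} holds.

Suppose instead that $\cF_{l'}$ contains a set with $n$ elements. Choose $i\in E^+\setminus\{j\}$ and put $s^*=\mu(\{i\})$. By \eqref{eq:obs}, every set in $\cF_0,\ldots,\cF_{l'-1}$ contains $i$, and in particular $s^*\le\xi_0$. Let $l<l'$. Given $\Xi=\xi_l$, the variable $Y$ is the independent sum of $Y_{\{i\}}$ and an increment built from the $n$ states of $\tE\setminus\{i\}$. The increment has mean $\xi_l-s^*\le\mu(\tE\setminus\{j\})-s^*$, so Lemma \ref{lem:phase} applies to the restriction of $\mathbf T$ to $\tE\setminus\{i\}$. Thus $W_l\ge(s^*)^2+(\xi_l-s^*)^2/(n-1)$, that is, $s^*\in I_l$.

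To finish the proof of \eqref{eq:helly}, we show that $\min I_{l'}\le s^*$. For each $A\in\cF_{l'}$ we find $s(A)\le s^*$ with $V(A)\ge\phi(s(A),\mu(A))$. If $|A|\le n-1$, take $s(A)=0$. If $|A|=n$, then any one of the increments $d_1,\ldots,d_n$ in Lemma \ref{lem:prop}(iv) satisfies the variance bound, by \eqref{eq:basic} and the Cauchy--Schwarz inequality for the other $n-1$. When $i\in A$, add $i$ first and take $s(A)=s^*$. When $A=\tE\setminus\{i\}$, add $j$ last and take
\[
s(A)=\mu(\tE\setminus\{i\})-\mu(\tE\setminus\{i,j\})\le\mu(\tE\setminus\{j\})-\mu(\tE\setminus\{i,j\})\le s^*.
\]
The first inequality uses the choice of $j$, and the second is Lemma \ref{lem:prop}(i). Jensen's inequality now gives $W_{l'}\ge\phi(\bar s,\xi_{l'})$, where $\bar s=\E(s(\cA)\mid\Xi=\xi_{l'})\le s^*$. This proves the claim.

\emph{Step 3: the bounds.} By Step 2 and \eqref{eq:xi},
\[
\Var(Y)\ge\Var(\Xi)+\E\phi(s,\Xi)=\frac{n}{n-1}\Var(\Xi)+\phi(s,\E Y)\ge\frac{n}{n-1}\delta^2+\phi(s,\E Y).
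\]
The inequality $\phi(s,\E Y)\ge(\E Y)^2/n$ gives \eqref{eq:ellipse}. Since $s\le\xi_0\le\E Y$, we also have $\phi(s,\E Y)\ge(\E Y-\xi_0)^2/(n-1)\ge\tau\delta^2/(n-1)$, which gives \eqref{eq:tau}.

\emph{Step 4: sharpness.} In Example \ref{ex}, take $a=1$ and $\varepsilon=0$. By \eqref{eq:ex},
\[
v=\frac{1+(n-1)u}{n},\qquad\rho^2=\frac{\omega}{1-\omega}\,\frac{(n-1)^2}{n^2v}.
\]
The condition $\pi+\omega<1$ is equivalent to $\omega/(1-\omega)<u$, and hence to strict inequality in \eqref{eq:ellipse}. So $(\pi,\omega)\mapsto(v,\rho)$ is a diffeomorphism from the open triangle $\{\pi,\omega>0,\ \pi+\omega<1\}$ onto the stated region. By the implicit function theorem, each point of the region is also attained for small $\varepsilon>0$.

For \eqref{eq:tau}, take $\omega=1-\pi=1/(1+\tau)$, which gives the prescribed $\tau$ and $u=1/\tau$. As $a,\varepsilon\to0$, we obtain $\rho^2\to(n-1)u/(1+nu)=(n-1)/(n+\tau)$.
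\end{proof}

\subsection{The number of counted phases}
We now fix both hyperparameters. By Theorem \ref{thm:phase}, the correlation is nonnegative if $k=1$ or $p\le2$. In all other cases its range is as follows.

\begin{theorem}\label{thm:range}
Let $p\ge3$ and $2\le k\le p$. Over all representations with $p$ phases, $k$ counted states and nonconstant $N$, the set of values of $\Corr(Y,N)$ is the open interval
\[
\Big(-\sqrt{1-\frac{1}{p-\lfloor k/2\rfloor}},\ 1\Big).
\]
\end{theorem}

\begin{proof}
Put $\kappa=p-\lfloor k/2\rfloor-1\ge1$. We first show that
\begin{equation}\label{eq:residual}
(\kappa+1)\Var(Y+cN)>\Var(Y)\qquad\text{for all }c>0.
\end{equation}
If $\rho=\Corr(Y,N)<0$, the choice $c=-\Cov(Y,N)/\Var(N)$ then gives $1-\rho^2>1/(\kappa+1)$, which is the lower bound.

For $A,B\in\cF$, put $x=\mu(A)-\mu(B)$ and $y=c(\E N_B-\E N_A)$, and let
\[
\Phi(A,B)=\kappa\big(V(A)+V(B)\big)+(\kappa+1)\big(c^2\Var(K_A)+c^2\Var(K_B)+(x-y)^2\big)-x^2.
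\]
Lemma \ref{lem:prop}(iii) gives $\Var(Y_A+cN_A)\ge V(A)+c^2\Var(K_A)$. If $\cA'$ is an independent copy of $\cA$, the conditional variance formula therefore yields
\[
(\kappa+1)\Var(Y+cN)-\Var(Y)\ge\tfrac12\E\Phi(\cA,\cA').
\]
Since $\Phi(A,A)>0$, it is enough to prove that $\Phi\ge0$. By symmetry we may assume $x\ge0$. If $x=0$ or $y\le0$ the claim is clear, so let $x,y>0$. Then $a=|A\setminus B|$ and $b=|B\setminus A|$ are both positive.

The increment $Y_{A\cup B}-Y_B$ has mean at least $x$. Lemma \ref{lem:prop}(i) and \eqref{eq:basic} give $V(A)\ge x^2/a$, which settles the case $a\le\kappa$.

Suppose that $a\ge\kappa+1$. Then $A\setminus B$ contains at least $\kappa+1-(p-k)=\lceil k/2\rceil$ counted states, so $|B\cap E^+|\le|A\cap E^+|$. The increment $K_{A\cup B}-K_A$ therefore has mean at least $y/c$, and as before $c^2\Var(K_B)\ge y^2/b$. Since $y^2/b+(x-y)^2\ge x^2/(b+1)$, we obtain
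\[
\Phi(A,B)\ge\Big(\frac\kappa a+\frac{\kappa+1}{b+1}-1\Big)x^2.
\]
This is nonnegative if $b\le\kappa$. Otherwise $a,b\ge\kappa+1$ and $a+b\le p\le2\kappa+2$, so that $a=b=\kappa+1$. The bracket is then at least $\frac12+\frac23-1>0$. This proves \eqref{eq:residual}.

To approach the lower bound, let $r=\lfloor k/2\rfloor+1$ of the counted states be fast, with mean sojourn time $\varepsilon$. Let the other $\kappa$ states be slow, with mean sojourn time one. With probability $1-\pi$ the process runs through the fast states, and $N=r$. With probability $\pi$ it runs through the slow states. If $k$ is odd, this second route starts in a counted slow state. If $k$ is even, it branches off after the first fast state. In both cases it has $N=r-1$. As $\varepsilon\to0$,
\[
\Corr(Y,N)\to-\sqrt{\frac{(1-\pi)\kappa}{1+(1-\pi)\kappa}},
\]
and we let $\pi\to0$.

The value $1$ is impossible, since $Y$ has a density and $N$ is discrete. To approach it, let two counted states with mean sojourn time one alternate, with a small absorption probability at each jump. The squared correlation is $\Var(N)/(\Var(N)+\E N)$, which tends to one.

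Finally, the representations with all transition and exit rates positive form a convex dense set, on which $N$ is nonconstant. The correlation is continuous wherever $\Var(N)>0$, so all intermediate values are attained.
\end{proof}

\subsection{Two continuous rewards}
The same decomposition settles the corresponding question for Kulkarni's class. Here $\boldsymbol\alpha$ is any initial distribution and $C_i$ is the total time spent in state $i$. A pair in MPH$^*$ has the form $Y_j=\sum_ir_{ij}C_i$, $j=1,2$, with a nonnegative reward matrix $\mathbf R=\{r_{ij}\}$.

\begin{theorem}\label{thm:mph}
Let $p\ge2$, $a=\lfloor p/2\rfloor$ and $b=\lceil p/2\rceil$. The minimal correlation of an MPH$^*$ pair with $p$ phases and nonconstant components is $-\gamma$, where
\[
\gamma=\frac{\sqrt{ab}}{1+\sqrt{(a+1)(b+1)}}.
\]
For even $p$ the minimum is $-p/(p+4)$.
\end{theorem}

\begin{proof}
Let $C_{i,A}$ be the part of $Y_A$ spent in state $i$. Formula \eqref{eq:transform} and the proof of Lemma \ref{lem:mix} remain valid with $w_i=1/(1+m_i\theta_i)$, so we may take $C_i=C_{i,\cA}$ for all $i$. For fixed $A$, the variables $C_{i,A}$ have nonnegative covariances, since they are sums of nonnegative marks over one Poisson collection, plus independent terms.

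We claim that $\Var(C_{i,A})\ge(\E C_{i,A})^2$. The computation in \eqref{eq:one}, with $z=\psi=1$, shows that $C_{i,\tE}=C_{i,\{i\}}$ is exponential, say with mean $x$. If $i\in A$, then $C_{i,A}=C_{i,\tE}$. Otherwise $C_{i,\tE}-C_{i,A}$ is independent of $C_{i,A}$, and it is the corresponding exponential variable for the restriction of $\mathbf T$ to $\tE\setminus A$. If its mean is $y\le x$, then $\Var(C_{i,A})=x^2-y^2\ge(x-y)^2$, as claimed.

Suppose first that each state rewards at most one component, with $a_j\ge1$ states rewarding $Y_j$. Let $M_j=\E(Y_j\mid\cA)\ge0$ have mean $\mu_j$ and standard deviation $\sigma_j$. The facts above give $\Var(Y_j\mid\cA)\ge M_j^2/a_j$ and $\Cov(Y_1,Y_2\mid\cA)\ge0$. Hence
\[
\Var(Y_j)\ge(1+1/a_j)\sigma_j^2+\mu_j^2/a_j,\qquad-\Cov(Y_1,Y_2)\le\min(\sigma_1\sigma_2,\mu_1\mu_2).
\]
By the Cauchy--Schwarz inequality,
\[
\sqrt{\Var(Y_1)\Var(Y_2)}\ge\sqrt{1+\frac{a_1+a_2+1}{a_1a_2}}\;\sigma_1\sigma_2+\frac{\mu_1\mu_2}{\sqrt{a_1a_2}}.
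\]
The two coefficients decrease in $a_1$ and $a_2$. Subject to $a_1+a_2\le p$, their sum is smallest at $(a,b)$, where it equals $1/\gamma$. Thus
\begin{equation}\label{eq:vertex}
\Cov(Y_1,Y_2)\ge-\gamma\sqrt{\Var(Y_1)\Var(Y_2)}.
\end{equation}
This is also trivially true if one component vanishes.

Now let $\mathbf R$ be arbitrary, and suppose that the correlation is below $-\gamma$. After rescaling the components to equal variance, the quantity
\begin{align*}
F&=2\Cov(Y_1,Y_2)+\gamma\big(\Var(Y_1)+\Var(Y_2)\big)\\
&=\tfrac{1+\gamma}{2}\Var(Y_1+Y_2)-\tfrac{1-\gamma}{2}\Var(Y_1-Y_2)
\end{align*}
is negative. Vary $\mathbf R$ while keeping its row sums fixed. Then $Y_1+Y_2$ does not change, so $F$ is a concave function on a box and is negative at some vertex. At a vertex each state rewards at most one component, and \eqref{eq:vertex} gives $F\ge0$, a contradiction.

For equality, let $(Y_1,Y_2)$ be $(\Gamma_a,0)$ with probability $\pi$ and $(0,\Gamma_b)$ otherwise, where $\pi/(1-\pi)=\sqrt{(a+1)/(b+1)}$. This pair has $p$ phases, and every inequality leading to \eqref{eq:vertex} is an equality.
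\end{proof}

\section{Application: insurance data}\label{sec:app}

\subsection{Choosing the number of phases}
The motorcycle portfolio analysed by \citet{BG} has $639$ policies with one claim and $27$ with two, so that $\tau=639/27$. Table \ref{tab} lists the resulting lower limits for the correlation, next to those of Theorems \ref{thm:range} and \ref{thm:mph}. The rarity of multiple claims is by far the strongest restriction. A model that reproduces these claim frequencies needs at least $11$ phases to reach a correlation of $-0.5$, and at least $26$ to reach $-0.7$. Such checks can be made before any fitting.

\begin{table}[ht]
\centering
\begin{tabular}{c|cccc}
$p$ & $k\in\{2,3\}$ & $k=p$ & $\tau=639/27$ & MPH$^*$\\ \hline
3 & $-0.707$ & $-0.707$ & $-0.197$ & $-0.410$\\
4 & $-0.816$ & $-0.707$ & $-0.274$ & $-0.500$\\
6 & $-0.894$ & $-0.816$ & $-0.374$ & $-0.600$\\
10 & $-0.943$ & $-0.894$ & $-0.495$ & $-0.714$
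\end{tabular}
\medskip
\caption{The infimum of the correlation with $p$ phases. The column for $\tau$ is the infimum over all $k$.}
\label{tab}
\end{table}

\subsection{Discussion}
Bladt and Gardner produced negative dependence by replacing $N$ with $3-N$. Their fit with $p=4$ and $k=2$ has one counted state with a negligible sojourn time, as does the extremal family of Example \ref{ex}. Theorem \ref{thm:phase} shows that, in convex order, no negatively dependent fit can recover the lost phase. It does not assert that $Y$ has a representation of order $p-1$.

Their summary statistics give $v\approx2.0$ and $\rho\approx-0.10$ for the reversed data, while \eqref{eq:ellipse} allows correlations down to about $-0.75$. These data lie well inside the attainable region, so our bounds do not by themselves explain the smaller likelihood gain that they report. The bounds become restrictive when the amounts have low variability, when the dependence is strong, or when high counts are rare.

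\section{Conclusion}\label{sec:con}
We have shown that negative dependence in a joint discrete and continuous phase-type distribution costs exactly one phase in the theorems of Aldous and Shepp and of O'Cinneide. We also obtained the sharp trade-offs between correlation and marginal variability, the exact range of the correlation for given $p$ and $k$, and the minimal correlation in Kulkarni's class. Two counted states already reach all the limits for $(Y,N)$, and counting every state has the same effect on the extreme correlation as roughly halving the order. We have not determined the attainable pairs $(v,\rho)$ for a fixed $k\ge3$, nor the corresponding region for positive correlations.

\begin{thebibliography}{99}

\bibitem[Aldous and Shepp(1987)]{AS}
Aldous, D. and Shepp, L. (1987). The least variable phase type distribution is Erlang. \emph{Stochastic Models}, 3(3):467--473.

\bibitem[Battagliola and Peralta(2026)]{BP}
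Battagliola, M.~L. and Peralta, O. (2026). Least variable matrix-exponential distributions with real spectrum. arXiv:2608.29143.

\bibitem[Bladt and Gardner(2022)]{BG}
Bladt, M. and Gardner, C.~B. (2022). Joint discrete and continuous matrix distribution modelling. arXiv:2207.01364.

\bibitem[Bladt and Nielsen(2010)]{BN}
Bladt, M. and Nielsen, B.~F. (2010). On the construction of bivariate exponential distributions with an arbitrary correlation coefficient. \emph{Stochastic Models}, 26(2):295--308.

\bibitem[Buchholz(2021)]{Bu}
Buchholz, P. (2021). On the representation of correlated exponential distributions by phase type distributions. In \emph{IFIP Performance 2021}.

\bibitem[He et~al.(2012)]{HZV}
He, Q.-M., Zhang, H. and Vera, J.~C. (2012). On some properties of bivariate exponential distributions. \emph{Stochastic Models}, 28(2):187--206.

\bibitem[Kulkarni(1989)]{Ku}
Kulkarni, V.~G. (1989). A new class of multivariate phase type distributions. \emph{Operations Research}, 37(1):151--158.

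\bibitem[Lawler and Limic(2010)]{LL}
Lawler, G.~F. and Limic, V. (2010). \emph{Random Walk: A Modern Introduction}. Cambridge University Press.

\bibitem[Le~Jan(2011)]{LJ}
Le~Jan, Y. (2011). \emph{Markov Paths, Loops and Fields}. Lecture Notes in Mathematics 2026. Springer.

\bibitem[O'Cinneide(1991)]{OC}
O'Cinneide, C.~A. (1991). Phase-type distributions and majorization. \emph{Annals of Applied Probability}, 1(2):219--227.

\bibitem[Shaked and Shanthikumar(2007)]{SS}
Shaked, M. and Shanthikumar, J.~G. (2007). \emph{Stochastic Orders}. Springer.

\end{thebibliography}

\end{document}
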